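# Ordering Adjacently Similar Bandit Tasks via Pessimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $J$ bandit tasks, labelled so that the mean rewards of neighbouring tasks differ by at most a known $\epsilon$, and ask in which order they should be played. We measure regret against an instance-dependent lower bound that holds even if the tasks may be interleaved. For any fixed order, the best achievable worst-case ratio lies between $H$ and $7H$, where $H$ is the height of the binary search tree of the order. The ratio is exactly $J$ for the natural order $1,\dots,J$, and $\Theta(\log J)$ for the best fixed or randomized order. An adaptive rule, which next plays the task whose optimal reward could be lowest, has ratio at most $58$. The natural order is asymptotically the worst one even when all tasks are identical. We also give a finite-time bound for the adaptive rule.

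## I. INTRODUCTION

Samples collected in one bandit task can shorten exploration in a similar task. Rahul and Katewa [1] model this through *adjacent similarity*: the mean reward of each arm changes by a bounded amount from task $j$ to task $j+1$. Their agent plays the tasks in the order $1,\dots,J$, which we call the *adjacent order*.

When the label $j$ denotes time, this order is forced. But the tasks may also be user groups arranged by age, and a system launched in one group at a time can visit the groups in any order. In this paper, we ask whether similar tasks should be played consecutively. The answer is no, for two reasons. First, the adjacent order always extrapolates from one side, while other orders can interpolate. Second, transfer has a direction: samples are most useful in tasks whose optimal reward is higher than where they were collected. A good order therefore starts from the valleys of an unknown reward profile.

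**Related Work.** Sequential transfer between bandits is studied in [1], [2]. Transfer from one biased source is studied in [3], [4], and Prevost, Mathieu and Maillard [4] obtain the exact Gaussian regret constant. Similarity along a line also underlies slowly varying bandits [5] and Lipschitz contextual bandits [6], [7]. In these works the agent does not choose the order. Our benchmark is a Graves–Lai program [8]. Both it and our first index are Gaussian versions of those given by Magureanu, Combes and Proutiere [7] for i.i.d. contexts, and we claim no novelty for these two tools.

Task order has been studied in supervised learning [9] and continual learning [10], [11], [12]. There, dissimilar consecutive tasks can improve final accuracy, while [12] suggests that similar ones may be preferable for regret. Coarse-to-fine selection of source tasks on a line appears in [13].

Our adaptive rule is the Piyavskii–Shubert method [14], [15], applied to *minimize* the optimal reward over tasks. Its instance-dependent analyses [16], [17] count the evaluations needed to certify an optimum. Here every task must be played, and the cost is the exploration within tasks. To our knowledge, no earlier work determines the effect of task order on regret under adjacent similarity.

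**Main Contributions.**

1. For many identical tasks, an index algorithm in *any* order asymptotically matches the best algorithm in the adjacent order. Bisection can save more than 40% (Theorem 1).
2. We determine the worst-case ratio of every fixed order within a factor of 7 (Theorem 2).
3. We give an adaptive order that is within an absolute constant of the lower bound on every instance (Theorem 3), and a finite-time version that covers rewards in $[0,1]$ (Theorem 4).

**Notations:** We write $[J]=\{1,\dots,J\}$ and $x_+=\max\{x,0\}$. The relation $i\prec j$ means that task $i$ is played before task $j$, and $i\preceq j$ also allows $i=j$. "Between" includes the endpoints.

## II. PRELIMINARIES AND PROBLEM STATEMENT

There are $J$ tasks with $K\ge2$ arms. Each task lasts $n$ steps, and $T=Jn$. Rewards are independent, and arm $k$ in task $j$ has law $\mathcal N(\mu_k^j,1)$ except in Section III-C. Let $\mu_*^j=\max_k\mu_k^j$ and $\Delta_k^j=\mu_*^j-\mu_k^j$, and let $\Delta_{\min}$ be the smallest positive gap. An *instance* is an array $\mu$ satisfying the following assumption.

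**Assumption 1.** Each task has a unique optimal arm, and $|\mu_k^j-\mu_k^{j+1}|\le\epsilon$ for all $k$ and $j<J$, where $\epsilon>0$ is known.

The model of [1] allows a separate $\epsilon_k$ for each arm. Remark 2 shows why we use a common value.

The agent picks an unplayed task, plays all its $n$ steps, and repeats. If $N_k^j$ counts the pulls of arm $k$ in task $j$, the regret is
$$R_J=\sum_{j,k}\Delta_k^j\,\mathbb E[N_k^j].$$
Unless stated otherwise, limits are taken as $n\to\infty$ with the instance fixed. A policy is *consistent* if $R_J=o(n^\alpha)$ for every instance and every $\alpha>0$.

Define
$$\rho(i,j)=\epsilon|i-j|+\mu_*^i-\mu_*^j,$$
$$a_k(i,j)=\big(\mu_*^j-\mu_k^i-\epsilon|i-j|\big)_+=\big(\Delta_k^i-\rho(i,j)\big)_+ .$$
Thus $a_k(i,j)$ is the margin by which knowledge of $\mu_k^i$ rules out arm $k$ in task $j$. A slack quantity related to $\rho$ is used in adaptive Lipschitz integration [18].

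Assumption 1 gives $\rho\ge0$. Also, $\rho(l,j)=\rho(l,i)+\rho(i,j)$ when $i$ is between $l$ and $j$. The two expressions for $a_k(i,j)$ show that it does not increase when either argument moves away from the other. In particular,
$$a_k(i,j)\le\min\{\Delta_k^i,\Delta_k^j\}.$$

Our benchmark is $C=\sum_kC_k$, where
$$C_k=\min\Big\{\sum_i\Delta_k^iz_i:\ z\ge0,\ \sum_i z_i\,a_k(i,j)^2\ge1\text{ whenever }\Delta_k^j>0\Big\}.\tag{1}$$
For an order $\pi$, define $C(\pi)$ in the same way, with the sum in constraint $j$ restricted to $i\preceq j$.

**Lemma 1.** *Every consistent policy has $\liminf R_J/(2\log n)\ge C$, even if it may interleave the steps of different tasks. If it uses a fixed order $\pi$, the bound improves to $C(\pi)$.*

*Proof.* See Appendix A.

The *ratio* of a policy is $\sup_\mu\limsup_n R_J/(2C\log n)$. The *price* of an order is the infimum of this ratio over consistent policies using that order. We want to find the price of each order, and a policy whose ratio is bounded independently of $J$.

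## III. ALGORITHMS AND REGRET ANALYSIS

We first treat an order fixed in advance, and then let the agent choose it.

### A. Fixed Order-UCB (FO-UCB)

In task $j$, FO-UCB transfers samples from a set $S_j$ of earlier tasks. By default, $S_j$ contains all earlier tasks. With the current counts $N_k^i$ and sample means $\hat\mu_k^i$, let
$$D_k(q)=\sum_{i\in S_j\cup\{j\}}N_k^i\big(q-\hat\mu_k^i-\epsilon|i-j|\big)_+^2,\qquad U_k=\sup\{q:D_k(q)\le2\beta\},\tag{2}$$
where $\beta=\log n+\sqrt{\log n}$ and terms with $N_k^i=0$ are omitted. At each step, the algorithm pulls an arm with the largest $U_k$.

Its regret is described by a recursion along the order. Put $x_k^j=0$ if $\Delta_k^j=0$, and otherwise put
$$x_k^j=\frac{1}{(\Delta_k^j)^2}\Big(1-\sum_{i\in S_j}x_k^i\,a_k(i,j)^2\Big)_+ .\tag{3}$$
Let $G(\pi)=\sum_{j,k}\Delta_k^jx_k^j$.

**Lemma 2.** *FO-UCB satisfies $R_J/(2\log n)\to G(\pi)$.*

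*Proof.* See Appendix B.

We begin with tasks that are nearly identical. The *bisection order* sorts the labels by the largest power of two dividing them, largest first. Let $s(\Delta)=\sum_{d\ge0}(\Delta-\epsilon d)_+^2$, where $d$ ranges over integers.

**Theorem 1.** *Suppose arm 1 is optimal in every task, and $0<\underline\Delta_k\le\mu_*^j-\mu_k^i\le\overline\Delta_k$ for all $i,j$ and $k\ge2$. Then, for every order $\pi$,*
$$C(\mathrm{adjacent})\ge\sum_{k\ge2}\frac{J\,\underline\Delta_k}{s(\overline\Delta_k)},\qquad G(\pi)\le\sum_{k\ge2}\frac{(J+2\underline\Delta_k/\epsilon)\,\overline\Delta_k}{s(\underline\Delta_k)}.\tag{4}$$
*For $J$ copies of one task, as $J\to\infty$ and uniformly in $\pi$,*
$$\tfrac12-o(1)\le \frac{G(\pi)}{C(\mathrm{adjacent})}\le1+o(1).$$
*If also $K=2$ and the gap is $M\epsilon$ with $M\ge2$ a power of two, this quotient is at most $\frac7{12}+\frac1M+o(1)$ for bisection.*

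*Proof.* See Appendix C.

On general instances the effect of the order is much larger. The *search tree* of an order has the first task played as its root. Its left and right subtrees are built recursively from the smaller and larger labels. Let $H(\pi)$ be its height, counting the root as depth 1.

**Theorem 2.** *Every order $\pi$ satisfies*
$$H(\pi)\le\operatorname{price}(\pi)\le\min\{J,\,7H(\pi)\}.$$
*The upper bound holds for FO-UCB with $S_j$ equal to the set of proper ancestors of $j$. If the order is drawn from a fixed distribution before play, every consistent policy has ratio at least $\log_2(J/e)$.*

*Proof.* See Appendix D.

**Remark 1.** The adjacent order has height $J$, so its price is exactly $J$. This is also the ratio of FO-UCB with no transfer at all. Bisection has height at most $\lfloor\log_2J\rfloor+1$, so it is optimal up to a constant among non-adaptive orders. On the instances used for the lower bounds, some order attains $C$ exactly. These bounds therefore also hold against the best order in hindsight.

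### B. Pessimistic Order-UCB (PO-UCB)

After task $i$, let $\hat\mu_*^i$ be the sample mean of its most pulled arm. For an unplayed task $j$, Assumption 1 suggests the lower estimate
$$L(j)=\max_{i\text{ played}}\big\{\hat\mu_*^i-\epsilon|i-j|\big\}\tag{5}$$
of $\mu_*^j$. PO-UCB selects the task with the smallest lower estimate, and selects arms optimistically as before.

> **Algorithm 1: PO-UCB**
>
> **Require:** $J$, $K$, $n$, $\epsilon$
>
> 1. Set $j=1$.
> 2. For $n$ steps, pull an arm maximizing (2) in task $j$, using all earlier tasks.
> 3. Record $\hat\mu_*^j$. Stop if every task has been played.
> 4. Let $j$ be an unplayed task minimizing (5), and return to step 2.

**Theorem 3.** *For all $J$, $K$, $\epsilon$ and every instance, PO-UCB satisfies*
$$\limsup_{n\to\infty}\frac{R_J}{2\log n}\le58\,C .$$

*Proof.* See Appendix E.

**Benefit of Ordering.** By Lemma 1, PO-UCB is within a factor of 58 of every consistent policy, including one whose order suits the instance and one that interleaves tasks. By Theorem 2, no method of transfer achieves a constant factor in the adjacent order. One order can serve all arms because $\rho$ does not depend on the arm.

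**Remark 2.** Theorem 3 needs a common $\epsilon$. Let $J=K=2$ and $\epsilon_1<\epsilon_2$, and take $0<\delta<g=(\epsilon_2-\epsilon_1)/2$. Consider an easy task with means $(0,-g)$ and a hard task with means $(\epsilon_1,\epsilon_1+\delta)$.

Play the easy task first, using $\epsilon_k$ in (2). On the event $F$ of Appendix B, arm 1 then has index at most $\epsilon_1+o(1)$ in the hard task and is never pulled there. The regret is $(2/g+o(1))\log n$. However, under one of the two labellings, a given policy starts with the hard task with probability at least $1/2$ for infinitely many $n$. If the policy is consistent, the Lai–Robbins argument [19] gives regret at least $(1/\delta-o(1))\log n$ along those $n$. The quotient is unbounded as $\delta\to0$.

### C. Pessimistic Order-UCB (PO-UCB2) with a finite-time guarantee

The lower-order terms in Theorem 3 depend on $J$. To avoid this, PO-UCB2 runs Algorithm 1 with a different index. Tr-UCB [1] takes the minimum of two confidence bounds, and we take the minimum over all intervals $I\subseteq[J]$ containing the current task $j$:
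$$U_k=\min_{I\ni j}\Big\{\frac1{N_k^I}\sum_{i\in I}N_k^i\big(\hat\mu_k^i+\epsilon|i-j|\big)+\sqrt{\frac{2\ell}{N_k^I}}\Big\}.\tag{6}$$
Here $N_k^I=\sum_{i\in I}N_k^i$ and $\ell=4\log T$. An interval with $N_k^I=0$ contributes $+\infty$.

**Theorem 4.** *Suppose the centred rewards are 1-sub-Gaussian and all gaps are at most 1. If $n\ge2048K\log T/\Delta_{\min}^2$, then PO-UCB2 satisfies*
$$R_J\le28800\,C\log T+2 .$$

*Proof.* See Appendix F.

**Remark 3.** The reward conditions hold for rewards in $[0,1]$. Unlike the bounds in [1], this bound has no additive term proportional to $J$.

## IV. NUMERICAL EXAMPLES

The following values are computed exactly from (1) and (3), with $K=2$. They are limits, not simulation results.

The first example is the *valley* $\mu_1^j=\epsilon|j-m|$, $\mu_2^j=\mu_1^j-\epsilon$, with $J=1023$ and $m=683$. Appendix D shows that $G(\pi)/C$ is the depth of $m$ in the search tree. PO-UCB plays tasks $1$, $J$ and $m$ first, and incurs no logarithmic regret afterwards.

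| Valley | No transfer | Adjacent | Reverse adjacent | Bisection | PO-UCB | Start at $m$ |
|---|---|---|---|---|---|---|
| $\lim R_J/(2C\log n)$ | 1023 | 683 | 341 | 10 | 3 | 1 |

The second example has identical tasks with gap $\Delta=4\epsilon$, and $J\to\infty$. Under bisection with ties broken from left to right, $\Delta^2x_2^j$ is $1$ at multiples of four. Away from the ends, it is $1/2$ at the other even labels and tends to $1/20$ at odd labels.

| Identical tasks | No transfer | Adjacent | Bisection | Lower bound $C$ |
|---|---|---|---|---|
| Relative regret | 1 | 8/15 | 2/5 | 4/11 |

## V. CONCLUSIONS

Under adjacent similarity, the worst-case ratio to the instance-dependent lower bound is $J$ for the adjacent order, $\Theta(\log J)$ for the best non-adaptive order, and $\Theta(1)$ for the pessimistic order. We have not optimized the constants, and our lower bounds are asymptotic in the task length. The best constant for adaptive ordering remains open, as does the case of tasks indexed by more than one coordinate.

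## APPENDIX

When an arm $k$ is fixed, we write $\Delta_j$, $x_j$, $N_j$ and $a(i,j)$. When a task $m$ is also fixed, we write $b_j=a(m,j)$.

We use the standard method of dual fitting [20]. Let $y\ge0$ vanish wherever $\Delta_j=0$. Then
$$\sum_jy_j\,a(m,j)^2\le c\,\Delta_m\ \text{ for all }m\quad\Longrightarrow\quad\sum_jy_j\le c\,C_k .\tag{7}$$
Indeed, if $z$ solves (1), then $\sum_jy_j\le\sum_{j,m}y_jz_ma(m,j)^2\le c\sum_mz_m\Delta_m$. The hypothesis is automatic when $\Delta_m=0$.

We also use one consequence of uniqueness. If arm $k$ is optimal in task $i$ and $k'\ne k$ is optimal in task $j$, then
$$\mu_*^j-\epsilon|i-j|\le\mu_{k'}^i<\mu_k^i .\tag{8}$$

### A. Proof of Lemma 1

Assume the limit inferior is finite. Pass to a subsequence that attains it and on which $\mathbb E[N_k^i]/(2\log n)\to z_k^i$ whenever $\Delta_k^i>0$. Put $z_k^i=0$ otherwise.

Fix $k,j$ with $\Delta_k^j>0$, and replace the means of arm $k$ by
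$$\lambda^i=\max\{\mu_k^i,\ \mu_*^j+\delta-\epsilon|i-j|\}.$$
A maximum of two $\epsilon$-Lipschitz sequences is $\epsilon$-Lipschitz, and ties for the optimal arm occur for only finitely many $\delta$. So for all small $\delta>0$ this is an instance, and $k$ is optimal in its task $j$. We have $0\le\lambda^i-\mu_k^i\le a(i,j)+\delta$. By (8), for small $\delta$ nothing changes in tasks where $k$ was optimal.

Let $A=\{N_k^j>n/2\}$. Consistency gives $\mathbb P_\mu(A)+\mathbb P_\lambda(A^c)\le n^{-1+o(1)}$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-\mathrm{KL}(\mathbb P_\mu,\mathbb P_\lambda)}$. With the divergence decomposition [21, Thm. 14.2 and Lemma 15.1], we get
$$\tfrac12\sum_i\mathbb E[N_k^i]\,(\lambda^i-\mu_k^i)^2\ge(1-o(1))\log n .$$
Letting $n\to\infty$ and then $\delta\to0$ gives constraint $j$ of (1). For a fixed order, apply the same argument to the history up to the end of task $j$. Only tasks $i\preceq j$ then contribute. ∎

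### B. Proof of Lemma 2

*Concentration.* Draw $n$ rewards for each task and arm in advance. Let $\hat\mu_{k,s}^i$ be the mean of the first $s$, and set
$$W_k^i=\max_{s\le n}\tfrac s2(\hat\mu_{k,s}^i-\mu_k^i)^2,\qquad W=\sum_{i,k}W_k^i .$$
Put $\eta=1/\log n$, and split $[n]$ into $O(\log^2n)$ geometric blocks of ratio $1+\eta$. The Gaussian maximal inequality on each block gives
$$\mathbb P(W_k^i\ge u)\le O(\log^2n)\,e^{-u/(1+\eta)}.$$
Integration yields $\mathbb E\,e^{W_k^i/(1+2\eta)}=O(\log^3n)$. By independence,
$$\mathbb P(W>u)\le O(\log^{3JK}n)\,e^{-u/(1+2\eta)}.$$
Hence $E=\{W\le\beta\}$ fails with probability $o(1/n)$, and $F=\{W\le\sqrt{\log n}\}\subseteq E$ fails with probability $o(1)$.

*A crude bound on $E$.* Assumption 1 gives $D_k(\mu_k^j)\le2W\le2\beta$, so $U_k\ge\mu_k^j$ throughout task $j$. A suboptimal arm is therefore pulled only when $D_k(\mu_*^j)\le2\beta$. The term $i=j$ alone then gives $N_j\le8\beta/\Delta_j^2+1$. Consequently $F^c$ contributes $o(\log n)$ to the regret. Also, on $E$ each optimal arm is pulled $n-O(\log n)$ times.

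*Exact counts on $F$.* Fix a suboptimal arm $k$ in task $j$, and let $q=\mu_*^j+o(1)$. Uniformly on $F$ and over the steps of this task,
$$D_k(q)=\sum_{i\in S_j\cup\{j\}}N_i\,a(i,j)^2+o(\log n).\tag{9}$$
For a term with $\Delta_i>0$, this follows from $N_i=O(\log n)$ and $\sqrt{N_i}\,|\hat\mu_k^i-\mu_k^i|=o(\sqrt{\log n})$. For a term with $\Delta_i=0$, we have $\hat\mu_k^i=\mu_k^i+o(1)$, so by (8) the term vanishes on both sides for large $n$.

At the last pull of $k$, if there is one, $D_k(\mu_*^j)\le2\beta$. At the last pull of the optimal arm, that arm's own samples bound its index by some $q=\mu_*^j+o(1)$. Then $U_k\le q$, and so $D_k(q)\ge2\beta$. Applying (9) at these two times shows that the final count satisfies
$$N_j\Delta_j^2=\Big(2\log n-\sum_{i\in S_j}N_i\,a(i,j)^2\Big)_++o(\log n).$$
Induction along the order gives $N_j=2x_j\log n+o(\log n)$ for suboptimal arms, which proves the lemma.

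The estimates on $E$ and $F$ are pathwise, and there are finitely many orders. They therefore also apply to an adaptively chosen order. ∎

### C. Proof of Theorem 1

Fix $k\ge2$. Summing the $J$ constraints of the adjacent order gives $J\le s(\overline\Delta)\sum_iz_i$. This proves the first bound in (4).

For the second, let $A(d)=(\underline\Delta-\epsilon|d|)_+^2$ and $s=s(\underline\Delta)$. On finitely supported sequences indexed by $\mathbb Z$, define
$$\langle v,w\rangle=\sum_{i,j}v_iw_jA(i-j)+A(0)\sum_iv_iw_i .$$
The matrix $(\underline\Delta-\epsilon|i-j|)_+$ is the Gram matrix of the indicators of the intervals $[\epsilon i,\epsilon i+\underline\Delta]$. By the Schur product theorem, the form is positive semidefinite.

Suppose $v\ge0$ is supported on $[J]$ and $\sum_{i\preceq j}v_iA(i-j)\le\theta$ whenever $v_j>0$. Write $|v|=\sum_jv_j$. By symmetry of $A$,
$$\langle v,v\rangle=2\sum_jv_j\sum_{i\preceq j}v_iA(i-j)\le2\theta|v| .$$
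Let $w$ be the indicator of the integers within distance $\underline\Delta/\epsilon$ of $[J]$. Then $\langle v,w\rangle=2s|v|$ and $\langle w,w\rangle\le2s(J+2\underline\Delta/\epsilon)$. The Cauchy–Schwarz inequality gives
$$|v|\le\theta\,(J+2\underline\Delta/\epsilon)/s .\tag{10}$$
Since $A(i-j)\le a(i,j)^2$, recursion (3) lets us take $v=x$ and $\theta=1$. This proves (4).

For identical tasks, (4) and $C(\mathrm{adjacent})\le G(\mathrm{adjacent})$ give
$$C(\mathrm{adjacent})=J\sum_{k\ge2}\frac{\Delta_k}{s(\Delta_k)}+O(1).$$
Summing the unrestricted constraints in (1) gives $C_k\ge J\Delta_k/(2s(\Delta_k))$. Since $G(\pi)\ge C$, both bounds on the quotient follow.

Finally, consider bisection with gap $\Delta=M\epsilon$. Multiples of $M$ come first and have $\Delta^2x_j=1$. Odd multiples of $M/2$ come next and have $\Delta^2x_j\ge1/2$, with equality away from the ends. Take any remaining task in $[M,J-M]$, at distance $tM\le M/2$ from the nearest multiple of $M$. These two groups contribute at least
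$$(1-t)^2+t^2+\tfrac12\big[(\tfrac12+t)^2+(\tfrac12-t)^2\big]=\tfrac54-2t+3t^2\ge\tfrac{11}{12}$$
to the sum in (3). So (10) applies with $\theta=1/12$ to the restriction of $x$ to these remaining tasks. Thus
$$|x|\le\frac{3J}{2M\Delta^2}+\frac J{12s}+O(1).$$
Divide by $J/s$ and substitute $s=\Delta^2(M+1)(2M+1)/(6M)$ to obtain the claim. ∎

### D. Proof of Theorem 2

We count each task among its own ancestors. Task $l$ is an ancestor of $j$ exactly when it is the first task played between $l$ and $j$. The descendants of $j$ form an interval $I_j$, and any task adjoining $I_j$ is an ancestor of $j$. Tasks of equal depth have disjoint intervals.

*Lower bounds.* Fix $m$, and let $\mu_1^j=\epsilon|j-m|$ and $\mu_k^j=\mu_1^j-\epsilon$ for $k\ge2$. Then $\rho(i,j)=0$ if $i$ is between $m$ and $j$, and $\rho(i,j)\ge2\epsilon$ otherwise. Hence, for $k\ge2$, $a_k(i,j)$ is $\epsilon$ in the first case and $0$ in the second. It follows that $C=(K-1)/\epsilon$, attained by sampling only in task $m$.

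If $j$ is an ancestor of $m$, no earlier task lies between $m$ and $j$. Constraint $j$ of $C(\pi)$ then forces $z_j\ge\epsilon^{-2}$. For any other $j$, the first task played between $m$ and $j$ is an ancestor of $m$, and it satisfies constraint $j$ by itself. Therefore
$$C(\pi)=G(\pi)=\operatorname{depth}(m)\,C .$$
Choosing a deepest $m$ and applying Lemma 1 gives $\operatorname{price}(\pi)\ge H(\pi)$.

For a random order, the policy is consistent conditionally on each order of positive probability. Its ratio is thus at least $\max_m\mathbb E[\operatorname{depth}(m)]$. The $r$-th shallowest node of a binary tree has depth at least $\log_2r$. So the average depth is at least $J^{-1}\log_2J!\ge\log_2(J/e)$.

*Upper bounds.* Fix $k$ and $m$ with $\Delta_m>0$, and put $y_j=\Delta_jx_j$. Since $x_j\Delta_j^2\le1$ and $b_j\le\min\{\Delta_j,\Delta_m\}$, every task satisfies
$$y_jb_j^2\le\Delta_m .\tag{11}$$
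By (7), $G(\pi)\le JC$ for any choice of the sets $S_j$.

Now let $S_j$ be the set of proper ancestors of $j$. For $j\ge m$, define
$$\Phi_j=\sum_{l<m,\ l\text{ ancestor of }j}x_l\,a(l,j)^2,\qquad u_j=(1-\Phi_j)_+ .$$
As $j$ increases, the set of summation shrinks and no term increases. Hence $u_j$ is nondecreasing and lies in $[0,1]$.

Let $j>m$ have $b_j>0$ and not be an ancestor of $m$. Then $m\notin I_j$, so $i=\min I_j-1\ge m$ is a proper ancestor of $j$. Put $t=b_j/b_i\le1$. Since $\Delta_i\ge b_i>0$, recursion (3) at task $i$ gives
$$\sum_{l\ge m,\ l\text{ ancestor of }i}x_l\,a(l,i)^2\ge u_i .$$
Each $l$ in this sum is a proper ancestor of $j$, so it lies outside $(i,j]\subseteq I_j$. It satisfies $a(l,j)\ge t\,a(l,i)$:

- If $l>j$, then $a(l,j)\ge a(l,i)$ by monotonicity.
- If $m\le l\le i$, then $a(l,i)\ge b_i$ and $\rho(i,j)=(1-t)b_i$. Hence $a(l,j)\ge a(l,i)-(1-t)b_i\ge t\,a(l,i)$.

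Recursion (3) at task $j$ now gives
$$x_j\Delta_j^2\le(1-\Phi_j-t^2u_i)_+\le u_j-t^2u_i\le(u_j-u_i)+2(1-t).$$
Multiplying by $b_j^2/\Delta_j\le b_i\le\Delta_m$, we obtain
$$y_jb_j^2\le\Delta_m(u_j-u_i)+2(b_i-b_j).$$
At a fixed depth the intervals $(i,j]$ are disjoint. Since $u$ and $b$ are monotone, these terms sum to at most $3\Delta_m$. The same bound holds to the left of $m$. Each depth also contains at most one ancestor of $m$, to which (11) applies. Thus $\sum_jy_jb_j^2\le7H(\pi)\Delta_m$, and (7) and Lemma 2 complete the proof. ∎

### E. Proof of Theorem 3

The pessimistic rule enters only through the following lemma.

**Lemma 3.** *Suppose the order is produced by (5), with arbitrary tie-breaking and with $|\hat\mu_*^i-\mu_*^i|\le\xi$ for all $i$. Fix $k$ and $m$ with $\Delta_m>0$. The tasks with $b_j>0$ can be covered by sets $Z$, with numbers $h_Z>0$, such that:*

1. *$\sum_Zh_Z\le10\Delta_m$, and $b_j\le h_Z\le\frac54\Delta_j$ for $j\in Z$.*
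2. *Each $Z$ splits into classes $Q_1,Q_2$ with $a(i,j)\ge c_p\Delta_i$ whenever $i\preceq j$ both lie in $Q_p$. Here $c_1=\frac34$ and $c_2=\frac12-4\xi/\Delta_{\min}$.*

*Proof.* For each $h=(4/5)^d\Delta_m$ with $d=0,1,\dots$, take
$$Z=\{j\ge m:\ \tfrac45h<b_j\le h\},\qquad h_Z=h,$$
and take the corresponding set with $j\le m$. Part 1 follows from $b_j\le\Delta_j$.

By symmetry, it suffices to prove part 2 for a set to the right of $m$. For $i\le j$ in $Z$,
$$\rho(i,j)=b_i-b_j\le h/5\le\Delta_i/4 .\tag{12}$$
Let $Q_1$ consist of the tasks in $Z$ that are played before every task of $Z$ to their right. In $Q_1$, the relation $i\preceq j$ implies $i\le j$, so (12) gives the claim.

Let $Q_2=Z\setminus Q_1$, and take $i\preceq j$ in $Q_2$. By (12), we may assume $j<i$. Since $i\notin Q_1$, some $r\in Z$ has $r>i$ and $r\prec i$. When $i$ was selected, $r$ had been played and $j$ was still available. Therefore
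$$\mu_*^i-\rho(i,r)-\xi=\mu_*^r-\epsilon(r-i)-\xi\le L(i)\le L(j)\le\mu_*^j+\xi .$$
This gives $\mu_*^i-\mu_*^j\le\rho(i,r)+2\xi$. Using additivity of $\rho$ and (12),
$$\rho(i,j)=\rho(j,i)+2(\mu_*^i-\mu_*^j)\le2\rho(j,r)+4\xi\le\tfrac25h+4\xi\le(1-c_2)\Delta_i .$$
Hence $a(i,j)\ge c_2\Delta_i$. ∎

We now prove the theorem. On the event $F$ of Appendix B, every $\hat\mu_*^i$ equals $\mu_*^i+o(1)$. With exact values in (5), $L(j)$ takes finitely many values over all tasks and all sets of played tasks. So for large $n$, a minimizer of the estimated $L$ also minimizes the exact $L$. The realized order $\pi$ therefore satisfies Lemma 3 with $\xi=0$.

Fix $k$, $m$ and a class $Q_p\subseteq Z$ on which $x$ is not identically zero. Let $j$ be its last played task with $x_j>0$. By (3),
$$1=\sum_{i\preceq j}x_i\,a(i,j)^2\ge c_p^2\sum_{i\in Q_p}x_i\Delta_i^2 .$$
With $y_i=\Delta_ix_i$ and $b_i^2\le h_Z\Delta_i$, this gives $\sum_{i\in Q_p}y_ib_i^2\le h_Z/c_p^2$. Summing over all classes,
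$$\sum_iy_ib_i^2\le10\big(\tfrac{16}9+4\big)\Delta_m<58\,\Delta_m .$$
By (7), $G(\pi)\le58C$ on $F$. The pathwise estimates of Appendix B complete the proof. ∎

### F. Proof of Theorem 4

Fix an arm, an interval $I$ and $s\le T$. Consider the first $s$ centred rewards received from that arm in tasks of $I$. The Chernoff bound for the stopped martingale shows that, with probability at least $1-2e^{-\ell}$, either fewer than $s$ are received or their sum has absolute value at most $\sqrt{2\ell s}$. All these events hold together except with probability $2KJ^2Te^{-\ell}\le2/T$. Failure contributes at most 2 to the regret, so assume that they all hold.

Then $U_k\ge\mu_k^j$ throughout task $j$. Suppose a suboptimal arm $k$ is pulled in task $j$, and let $0<u\le\Delta_j$. By monotonicity, $I=\{i:a(i,j)\ge u\}$ is an interval containing $j$. Just before the pull, either $N_k^I=0$ or (6) gives
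$$\mu_*^j\le U_k\le\mu_*^j-u+2\sqrt{2\ell/N_k^I}.$$
In both cases $N_k^I\le8\ell/u^2$. Apply this to the last pull of $k$ in task $j$, and use $u\le1\le\ell$. Whenever $N_j>0$, the final counts satisfy
$$\sum_{i\preceq j:\ a(i,j)\ge u}N_i\le\frac{9\ell}{u^2}\qquad\text{for all }u>0,\tag{13}$$
since the sum is empty for $u>\Delta_j$.

In particular, each suboptimal arm is pulled at most $9\ell/\Delta_{\min}^2$ times in each task. Since $n\ge512K\ell/\Delta_{\min}^2$, the optimal arm is pulled more than $n/2$ times. Hence
$$|\hat\mu_*^j-\mu_*^j|\le2\sqrt{\ell/n}\le\Delta_{\min}/16,$$
and Lemma 3 applies with $c_1,c_2\ge1/4$.

Fix $k$, $m$ and a class $Q\subseteq Z$ in which $k$ is pulled. Apply (13), with $u=v/4$, at the last played task of $Q$ that pulls $k$. This gives
$$\sum_{i\in Q:\ \Delta_i\ge v}N_i\le\frac{144\ell}{v^2}\qquad\text{for all }v>0.$$
Every gap in $Q$ is at least $v_0=\frac45h_Z$, so
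$$\sum_{i\in Q}N_i\Delta_i=\int_0^\infty\sum_{i\in Q:\ \Delta_i\ge v}N_i\,dv\le\int_0^\infty\frac{144\ell}{\max\{v,v_0\}^2}\,dv=\frac{360\ell}{h_Z}.$$
Put $y_i=N_i\Delta_i$. Since $b_i\le h_Z$ on $Z$, summing over all classes gives
$$\sum_iy_ib_i^2\le720\ell\sum_Zh_Z\le7200\,\ell\,\Delta_m .$$
By (7), $\sum_{j,k}\Delta_k^jN_k^j\le7200\,\ell\,C=28800\,C\log T$. ∎

## REFERENCES

[1] N. R. Rahul and V. Katewa, "Exploiting adjacent similarity in multi-armed bandit tasks via transfer of reward samples," arXiv:2409.19975, 2024.

[2] M. G. Azar, A. Lazaric and E. Brunskill, "Sequential transfer in multi-armed bandit with finite set of models," NeurIPS, 2013.

[3] W. C. Cheung and L. Lyu, "Leveraging (biased) information: Multi-armed bandits with offline data," ICML, 2024.

[4] A. Prevost, T. Mathieu and O.-A. Maillard, "Asymptotically optimal problem-dependent bandit policies for transfer learning," arXiv:2509.19098, 2025.

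[5] R. Krishnamurthy and A. Gopalan, "On slowly-varying non-stationary bandits," arXiv:2110.12916, 2021.

[6] A. Slivkins, "Contextual bandits with similarity information," *JMLR*, 2014.

[7] S. Magureanu, R. Combes and A. Proutiere, "Lipschitz bandits: Regret lower bounds and optimal algorithms," COLT, 2014.

[8] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[9] A. Pentina, V. Sharmanska and C. H. Lampert, "Curriculum learning of multiple tasks," CVPR, 2015.

[10] S. J. Bell and N. D. Lawrence, "The effect of task ordering in continual learning," arXiv:2205.13323, 2022.

[11] Z. Li and N. Hiratani, "Optimal task order for continual learning of multiple tasks," arXiv:2502.03350, 2025.

[12] M. Tsipory et al., "Are greedy task orderings better than random in continual linear regression?" arXiv:2510.19941, 2025.

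[13] J.-H. Cho, S. Li, J. Kim and C. Wu, "Temporal transfer learning for traffic optimization with coarse-grained advisory autonomy," preprint, 2023.

[14] S. A. Piyavskii, "An algorithm for finding the absolute extremum of a function," *USSR Comput. Math. Math. Phys.*, 1972.

[15] B. O. Shubert, "A sequential method seeking the global maximum of a function," *SIAM J. Numer. Anal.*, 1972.

[16] P. Hansen, B. Jaumard and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Math. Oper. Res.*, 1991.

[17] F. Bachoc, T. Cesari and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," NeurIPS, 2021.

[18] I. Baran, E. D. Demaine and D. A. Katz, "Optimally adaptive integration of univariate Lipschitz functions," *Algorithmica*, 2008.

[19] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

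[20] V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. Oper. Res.*, 1979.

[21] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.
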